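\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dv}{\mathbf}

\begin{document}
\title{A Short Achievability Proof for the Degraded Gaussian Partially-Cooperative Relay Broadcast Channel with Non-causal Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the degraded Gaussian partially cooperative relay broadcast channel with an additive i.i.d.\ Gaussian state. Zaidi and Vandendorpe found 1) its capacity region when the source and the relay know the state non-causally, and 2) an inner bound, based on generalized dirty paper coding, when only the source does. We achieve both regions in full by one direct argument. Each message is given its own quantizer, a homogeneous Poisson point set, and the source transmits quantization errors. The probability that a ball contains no Poisson point then controls both encoding and decoding, and every rate comes from a scalar least-squares error. No finite-alphabet coding theorem, discretization or mutual information is needed. The converse in case 1) rests, as before, on the known capacity region without state.
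\end{abstract}

\section{Introduction}\label{sec:intro}
In a partially cooperative relay broadcast channel (PC-RBC), one source serves two destinations, and destination 1 also relays for destination 2 \cite{LV}. Zaidi and Vandendorpe \cite{ZV07} studied this network when it is disturbed by a state known in advance, either to the source and the relay (case A) or to the source alone (case B). They proved two theorems for degraded additive white Gaussian noise (D-AWGN) and an additive i.i.d.\ Gaussian state. In case A the state costs nothing, as in \cite{Costa,KSS}. Their main result, for case B, is an inner bound that uses generalized dirty paper coding (GDPC) \cite{KL}, in which some power is spent on cancelling the state.

The proof in \cite{ZV07} has three stages. A finite-alphabet coding theorem is obtained from joint typicality, with a three-level superposed codebook and two Gelfand--Pinsker binnings \cite{GP}. It is then extended to continuous alphabets. Finally, differences of conditional mutual informations are evaluated for correlated Gaussian variables. The later relay-channel bound of \cite{ZV08} follows the same route. The shortest general substitute for binning that we know is the Poisson matching lemma of Li and Anantharam \cite{LA}. It handles continuous alphabets directly, but it has its own proof, it must be adapted to decoding over two blocks, and it leaves the third stage in place. Its network form \cite{LL} is stated for finite alphabets and acyclic networks.

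We replace all three stages by two elementary formulas: the least-squares error (\ref{eq:ls}) and the empty-ball probability (\ref{eq:void}). All quantizers are drawn independently of one another. There are no bin rates to choose, and a nearest point always exists, so there is no covering failure. Receivers decode only messages, never auxiliary codewords. The quantizer of a wrong message has had no influence on any signal, so no matching lemma is needed.

The ingredients have a history. One quantizer per message, applied to a scaled state, is the distortion-compensated quantization index modulation of Chen and Wornell \cite{CW}. A quantization error independent of the state, combined with linear estimation, underlies the dithered lattice schemes of Erez, Shamai and Zamir \cite{ESZ}; see also the sphere-packing picture in \cite[Ch.~10]{TV}. Random quantizers go back to Zador \cite{Zador}, and homogeneous Poisson codebooks were studied by Anantharam and Baccelli \cite{AB}. Writing one layer against the others is as in Caire and Shamai \cite{CS}. The relaying is decode-and-forward \cite{CEG} with a sliding window \cite{Carleial}, carried out by intersecting two lists as in the lattice scheme of Song and Devroye \cite{SD}. The power allocations are those of \cite{ZV07}. Our contribution is the combination, which gives a complete proof without any existence theorem for good lattices.

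Section \ref{sec:A} states one coding lemma for both cases and settles case A. Section \ref{sec:B} deduces the GDPC bound. Sections \ref{sec:num} and \ref{sec:concl} contain an example and closing remarks, and Section \ref{sec:proof} proves the lemma. The finite-alphabet lemmas of \cite{ZV07} are neither used nor reproved.

\section{Partially-Cooperative RBC with Informed Source and Relay}\label{sec:A}
In both cases the channel is
\begin{equation}\label{eq:channel}
Y_1=X_1+S+Z_1,\qquad Y_2=Y_1+X_2+Z_2',
\end{equation}
where $S,Z_1,Z_2'$ are independent centered Gaussian variables, i.i.d.\ in time, with positive variances $Q$, $N_1$, $N_2-N_1$. Every transmitted sequence of the source ($X_1$) and of the relay ($X_2$) must have average power at most $P_1>0$ and $P_2>0$, respectively. The source knows the whole state sequence. The relay input depends on past values of $Y_1$ and, in case A only, on the whole state sequence.

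There are three independent uniform messages, of rates $R_0,R_1,R_2\ge0$. Destination $j$ observes $Y_j$ and wants messages $0$ and $j$. The capacity region is the closure of the set of rate triples for which the average error probability can be made to vanish, and its points are called achievable. We write $Z_2=Z_1+Z_2'$, $\bar x=1-x$ and $C(x)=\frac12\log_2(1+x)$.

\subsection{Inner bound on capacity region}
The code has three layers. Layer $a$ is sent jointly by the source and the relay, layer $b$ carries new information for both destinations, and layer $c$ carries the private message of destination 1.

\begin{definition}
A \emph{design} consists of the following scalar variables. Let $V_a,V_b,V_c$ be centered Gaussian with variances $P_a,P_b,P_c\ge0$, independent of each other and of $(S,Z_1,Z_2')$. For real $\mu,\kappa$, put
\begin{equation}\label{eq:inputs}
X_2=\mu V_a,\qquad X_1=\bar\mu V_a+V_b+V_c-\kappa S,
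\end{equation}
and require $\E X_1^2\le P_1$ and $\E X_2^2\le P_2$. With $S'=\bar\kappa S$, the outputs are
\begin{equation}\label{eq:outputs}
Y_1=\bar\mu V_a+V_b+V_c+S'+Z_1,\qquad Y_2=V_a+V_b+V_c+S'+Z_2 .
\end{equation}
Let $U_k=T_k+V_k$ for $k=a,b,c$, where $T_a$ is a multiple of $S$, $T_b$ is a linear combination of $S$ and $V_a$, and
\[
T_c=\frac{P_c}{P_c+N_1}\,(\bar\mu V_a+V_b+S').
\]
In case B we require $T_a=0$. The \emph{observations} of the two destinations are
\[
\text{case A:}\quad O_1=(Y_1,V_a,S),\ \ O_2=Y_2;\qquad\qquad
\text{case B:}\quad O_1=(Y_1,V_a),\ \ O_2=(Y_2,V_a).
\]
The \emph{exponent} of layer $k$ given a tuple of variables $O$ is
\[
e_k(O)=\frac12\log_2\frac{P_k}{\min_L\E\,(U_k-L(O))^2},
\]
with the minimum over linear functions $L$. We set $e_k(O)=0$ if $P_k=0$.
\end{definition}

\begin{lemma}\label{lem}
In either case, and for every design, $(R_0,R_1,R_2)$ is achievable on the channel (\ref{eq:channel}) if
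\[
R_1\le e_c(Y_1),\qquad R_0+R_2\le\min\{e_b(O_1),\ e_b(O_2)+e_a(Y_2)\}.
\]
\end{lemma}

The proof is in Section \ref{sec:proof}. One computation evaluates all the exponents. If $V,A,Z$ are independent and centered, with variances $p>0$, $q\ge0$, $N>0$, then
\begin{equation}\label{eq:ls}
\min_t\E\big(V+\alpha A-t(V+A+Z)\big)^2
=p+\alpha^2q-\frac{(p+\alpha q)^2}{p+q+N}
=\frac{\bar\alpha^2pq+N(p+\alpha^2q)}{p+q+N}.
\end{equation}
Take $V=V_k$ and $p=P_k$. If both $V_k+A+Z$ and $T_k-\alpha A$ are linear functions of $O$, it follows that
\begin{equation}\label{eq:rule}
e_k(O)\ \ge\ \frac12\log_2\frac{p\,(p+q+N)}{\bar\alpha^2pq+N(p+\alpha^2q)} .
\end{equation}
When $q=0$ or $\alpha=p/(p+N)$, the error (\ref{eq:ls}) is $pN/(p+N)$, and (\ref{eq:rule}) reads $e_k(O)\ge C(p/N)$. This last bound holds trivially for $p=0$ too. In particular, $A=\bar\mu V_a+V_b+S'$ and $Z=Z_1$ give, for every design,
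\begin{equation}\label{eq:private}
e_c(Y_1)\ge C(P_c/N_1).
\end{equation}

\subsection{Capacity region of the D-AWGN channel}
Liang and Veeravalli \cite[Theorem 4]{LV} showed that the capacity region of (\ref{eq:channel}) without state ($S\equiv0$) consists of the triples that satisfy, for some $\beta,\gamma\in[0,1]$,
\begin{equation}\label{eq:LV}
R_1\le C\Big(\frac{\gamma P_1}{N_1}\Big),\qquad
R_0+R_2\le\min\bigg\{C\Big(\frac{\beta\bar\gamma P_1}{\gamma P_1+N_1}\Big),\
C\Big(\frac{\bar\gamma P_1+P_2+2\sqrt{\bar\beta\bar\gamma P_1P_2}}{\gamma P_1+N_2}\Big)\bigg\}.
\end{equation}
This is the only coding result that we quote, and it serves only for the next converse.

\begin{theorem}[{\cite[Theorem 1]{ZV07}}]\label{thm:A}
In case A, the capacity region of (\ref{eq:channel}) is (\ref{eq:LV}).
\end{theorem}

\begin{IEEEproof}
Take $P_a=(\sqrt{\bar\beta\bar\gamma P_1}+\sqrt{P_2})^2$, $P_b=\beta\bar\gamma P_1$, $P_c=\gamma P_1$, $\mu=\sqrt{P_2/P_a}$ and $\kappa=0$. Then $\E X_2^2=P_2$ and $\E X_1^2=\bar\beta\bar\gamma P_1+P_b+P_c=P_1$. Let
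\[
T_a=\frac{P_a}{P_a+P_b+P_c+N_2}\,S,\qquad T_b=\frac{P_b}{P_b+P_c+N_2}\,(S+V_a).
\]
By (\ref{eq:outputs}) and (\ref{eq:rule}),
\begin{align*}
e_b(O_1)&\ge C\big(P_b/(P_c+N_1)\big) &&(A=0,\ Z=V_c+Z_1),\\
e_b(O_2)&\ge C\big(P_b/(P_c+N_2)\big) &&(A=S+V_a,\ Z=V_c+Z_2),\\
e_a(Y_2)&\ge C\big(P_a/(P_b+P_c+N_2)\big) &&(A=S,\ Z=V_b+V_c+Z_2).
\end{align*}
The last two bounds add up to $C\big((P_a+P_b)/(P_c+N_2)\big)$. Hence Lemma \ref{lem} and (\ref{eq:private}) give (\ref{eq:LV}).

Conversely, given a code, fix a state sequence for which the conditional error probability is at most the average one. Build this sequence into the encoders, and let both destinations add it to their outputs. The result is a code for the channel without state, with the same rates and power constraints and no larger error probability.
\end{IEEEproof}

\section{Partially-Cooperative RBC with Informed Source Only}\label{sec:B}
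We turn to the main theorem.

\begin{definition}\label{def:B}
For $\alpha,\beta,\gamma,\rho\in[0,1]$ with $\rho\bar\gamma P_1\le Q$, let
\[
P_a=\big(\beta\sqrt{\bar\rho\bar\gamma P_1}+\sqrt{P_2}\big)^2,\quad
P_b=(1-\beta^2)\bar\rho\bar\gamma P_1,\quad
P_c=\gamma P_1,\quad
Q'=\big(\sqrt Q-\sqrt{\rho\bar\gamma P_1}\big)^2,
\]
and
\[
r_1=\frac12\log_2\frac{P_b\,(P_b+Q'+P_c+N_1)}{\bar\alpha^2P_bQ'+(P_c+N_1)(P_b+\alpha^2Q')},\qquad
r_2=\frac12\log_2\frac{P_b\,(P_a+P_b+Q'+P_c+N_2)}{\bar\alpha^2P_bQ'+(P_c+N_2)(P_b+\alpha^2Q')}.
\]
\end{definition}

Since $P_a+P_b=\bar\rho\bar\gamma P_1+P_2+2\beta\sqrt{\bar\rho\bar\gamma P_1P_2}$, these are exactly the functions $r_1,r_2$ of \cite[Definition 1]{ZV07}. When $P_b=0$ they are $-\infty$ or undefined. We then read them as $0$, which can only enlarge the region below.

\begin{theorem}[{\cite[Theorem 2]{ZV07}}]\label{thm:B}
In case B, $(R_0,R_1,R_2)$ is achievable on the channel (\ref{eq:channel}) if, for some parameters as in Definition \ref{def:B},
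\[
R_1\le C(\gamma P_1/N_1),\qquad R_0+R_2\le\min\{r_1,r_2\}.
\]
\end{theorem}

\begin{IEEEproof}
Take $\mu=\sqrt{P_2/P_a}$, $\kappa=\sqrt{\rho\bar\gamma P_1/Q}$, $T_a=0$ and $T_b=\alpha S'$. Then $S'$ has variance $Q'$, $\E X_2^2=P_2$, and
\[
\E X_1^2=\beta^2\bar\rho\bar\gamma P_1+P_b+P_c+\rho\bar\gamma P_1=P_1 .
\]
By (\ref{eq:rule}) with $A=0$ and $Z=Y_2-V_a$,
\[
e_a(Y_2)\ge g:=C\big(P_a/(P_b+Q'+P_c+N_2)\big).
\]
If $P_b=0$, Lemma \ref{lem} and (\ref{eq:private}) already give the claim. Otherwise, note that $V_b+S'+V_c+Z_j$ is a linear function of $O_j=(Y_j,V_a)$. So (\ref{eq:rule}) with $A=S'$ and $Z=V_c+Z_j$ gives
\[
e_b(O_1)\ge r_1,\qquad e_b(O_2)\ge r_2-g .
\]
Apply Lemma \ref{lem} and (\ref{eq:private}).
\end{IEEEproof}

\emph{Remark 1:} In \cite{ZV07}, destination 1 recovers an auxiliary codeword and subtracts it before decoding its private message. Here layer $c$ is written against all of $\bar\mu V_a+V_b+S'$, so the private message is decoded from $Y_1$ alone.

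\emph{Remark 2:} The exponent $e_b(O_2)$ may be negative, and the proof of Lemma \ref{lem} needs no separate case for this. Each exponent corresponds to a decoding test. A test may also be skipped, in which case its exponent counts as $0$.

\section{Numerical Example}\label{sec:num}
In case B, let $P_1=N_1=1$, $P_2=10$, $Q=4$ and $N_2=5$. Choose $\beta=\gamma=\rho=0$ and $\alpha=1/2$, so that $P_a=10$ and $P_b=1$. Formula (\ref{eq:ls}) gives the following values.
\begin{center}
\begin{tabular}{c|ccc}
 & power & least-squares error & exponent (bits)\\ \hline
$e_b(O_1)$ & $1$ & $1/2$ & $0.5$\\
$e_b(O_2)$ & $1$ & $11/10$ & $\approx-0.069$\\
$e_a(Y_2)$ & $10$ & $5$ & $0.5$
\end{tabular}
\end{center}
Thus $r_1=0.5$ and $r_2\approx0.431$, and a negative exponent does occur. Skipping the corresponding test amounts to two-hop transmission. It achieves $R_0+R_2=0.5=C(P_1/N_1)$, which by Theorem \ref{thm:A} cannot be exceeded even with an informed relay.

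\section{Concluding Remarks}\label{sec:concl}
Both Gaussian regions of \cite{ZV07} are achieved by the same code with different linear coefficients. Each layer contributes half the logarithm of the ratio between its power and the error with which a receiver can estimate its quantization point. The contributions from two consecutive blocks add. The argument relies on the additive structure of the channel, and it does not determine the capacity region in case B.

\section{Proof of Lemma \ref{lem}}\label{sec:proof}
Put $R=R_0+R_2$. The receivers will use four \emph{tests}, numbered $j=1,\dots,4$, associated with the pairs
\[
(k,O)=(c,Y_1),\quad(b,O_1),\quad(b,O_2),\quad(a,Y_2).
\]
For test $j$, let $L_j$ be a best linear estimator of $U_k$ from $O$. Choose a threshold $d_j$, and define $f_j$, so that
\begin{equation}\label{eq:thr}
d_j>\E\,(U_k-L_j(O))^2,\qquad f_j=\tfrac12\log_2(P_k/d_j).
\end{equation}
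A layer of power zero is set to zero and its tests are skipped. A skipped test accepts every candidate and has $f_j=0$. A message of rate zero has only one value, so its decoding step and its conditions below are omitted.

The capacity region is closed, so we may assume that the rate inequalities of the lemma are strict. With the thresholds close enough to the errors, we then have
\begin{equation}\label{eq:rates}
R_1<f_1,\qquad R<f_2,\qquad R<f_3+f_4 .
\end{equation}
We may also assume that $\E X_1^2<P_1$ and $\E X_2^2<P_2$. Indeed, multiply $V_a,V_b,V_c$ and $\kappa$ by $\theta<1$, keeping $\mu$, the $L_j$, the $d_j$ and the coefficients of $S,V_a,V_b$ in the $T_k$. This multiplies both inputs by $\theta$, and by continuity the strict inequalities in (\ref{eq:thr}) and (\ref{eq:rates}) survive for $\theta$ near $1$.

Bold letters denote vectors in $\mathbb R^n$, linear formulas are applied to them coordinatewise, and $|\dv x|^2=\frac1n\sum_t x_t^2$.

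\subsubsection*{Random codebook generation}
A \emph{quantizer of power $p>0$} is a homogeneous Poisson point process $\Lambda\subset\mathbb R^n$ that has on average one point in the ball $\{|\dv x|^2\le p\}$. Let $\Lambda(\dv x)$ be its point nearest to $\dv x$. For fixed $\dv x$, ties have probability zero; we break them lexicographically.

The law of $\Lambda$ is invariant under translations and rotations. Hence \emph{the error $\Lambda(\dv x)-\dv x$ has a rotation-invariant law that does not depend on $\dv x$}. A ball of squared radius $d$ contains a Poisson number of points with mean $(d/p)^{n/2}$, so
\begin{equation}\label{eq:void}
\Pr\{|\Lambda(\dv x)-\dv x|^2\le d\}=1-\exp\big(-(d/p)^{n/2}\big)\le(d/p)^{n/2}.
\end{equation}
The equality shows that $|\Lambda(\dv x)-\dv x|^2\to p$ in probability as $n\to\infty$.

Use a fixed number $B$ of blocks of length $n$. Block $i$ has a private message $w_i$ for destination 1, with $\lfloor2^{nR_1}\rfloor$ values. It also has a message $m_i$, with $\lfloor2^{nR_0}\rfloor\lfloor2^{nR_2}\rfloor$ values, which combines messages $0$ and $2$ and will be decoded by both destinations. The values $m_0$ and $m_B$ are fixed and known to all. For each block, each layer $k$ and each message value (of $m$ for layers $a,b$, of $w$ for layer $c$), draw an independent quantizer of power $P_k$. All nodes know all quantizers.

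\subsubsection*{Encoding}
In block $i$, layers $a,b,c$ use the quantizers of $m_{i-1},m_i,w_i$, respectively. Call them $\Lambda_a,\Lambda_b,\Lambda_c$. For $k=a,b,c$ in turn, the source computes $\dv T_k$ from the state and the earlier layers, and sets
\[
\dv U_k=\Lambda_k(\dv T_k),\qquad \dv V_k=\dv U_k-\dv T_k .
\]
It sends $\dv X_1$ as in (\ref{eq:inputs}). The relay knows $\dv T_a$ in both cases. It computes $\dv V_a$ from its estimate of $m_{i-1}$ and sends $\mu\dv V_a$. A node whose vector would violate its power constraint sends $\dv 0$ instead.

In case B we have $\dv T_a=\dv 0$, so destination 2 can also compute $\dv V_a$ from $m_{i-1}$. Thus, in both cases, a destination that knows $m_{i-1}$ knows its observation $\dv O_1$ or $\dv O_2$ for block $i$.

\subsubsection*{Decoding}
A candidate message \emph{passes} test $j$, with pair $(k,O)$, in a given block if its layer-$k$ quantizer for that block has a point $\dv u$ with $|\dv u-L_j(\dv O)|^2\le d_j$. Each destination forms its observation from its own earlier decisions.
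\begin{enumerate}
\item After block $i$, destination 1 decodes $w_i$ as the unique candidate that passes test 1 in block $i$.
\item For $i<B$, it also decodes $m_i$ as the unique candidate that passes test 2 in block $i$.
\item For $i<B$, after block $i+1$, destination 2 decodes $m_i$ as the unique candidate that passes both test 3 in block $i$ and test 4 in block $i+1$.
\end{enumerate}
If there is no unique candidate, a default value is used.

\subsubsection*{Probability of error}
Fix the messages; none of the estimates below depends on their values. Consider the \emph{ideal run}, in which the nodes use the true earlier messages in place of their estimates and no vector is replaced by $\dv 0$. If the ideal run has no power violation and no wrong decision, then the actual run coincides with it, by induction on the blocks. So it suffices to study the ideal run.

\emph{Powers and true messages.} Fix a block. The quantizer $\Lambda_k$ is independent of the state, the noises and the earlier layers, and these determine $\dv T_k$. Since the law of the quantization error does not depend on the point quantized, $\dv V_k$ is independent of them as well. The six vectors
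\[
\dv S,\ \dv Z_1,\ \dv Z_2',\ \dv V_a,\ \dv V_b,\ \dv V_c
\]
are therefore independent and rotation-invariant. By the law of large numbers and (\ref{eq:void}), their squared norms $|\cdot|^2$ tend in probability to the variances of the corresponding scalars. The cosine of the angle between two independent uniform directions has mean square $1/n$, so their normalized inner products tend to $0$ in probability. Hence
\[
|\dv F|^2\to\E F^2\quad\text{in probability}
\]
for every fixed linear combination $F$ of the six scalars. Taking $F=X_1$ and $F=X_2$ shows that the power constraints hold with probability tending to one. Taking $F=U_k-L_j(O)$ and using (\ref{eq:thr}) shows that, with probability tending to one, the true message passes test $j$, with $\dv u=\dv U_k$.

\emph{Wrong messages.} The ideal signals are functions of the state, the noises and the quantizers of the true messages. Condition on all of these. The points $L_j(\dv O)$ are then fixed, while the remaining quantizers are still independent Poisson processes. By (\ref{eq:void}), a wrong candidate passes test $j$ with probability at most $2^{-nf_j}$, whatever the sign of $f_j$. Tests 3 and 4 use different quantizers, so a wrong candidate passes both with probability at most $2^{-n(f_3+f_4)}$. The probability that some decoder accepts some wrong candidate is thus at most
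\[
B\big(2^{n(R_1-f_1)}+2^{n(R-f_2)}+2^{n(R-f_3-f_4)}\big),
\]
which tends to $0$ by (\ref{eq:rates}).

The error probability, averaged over messages and quantizers, therefore tends to $0$. For each $n$, fix a realization of the quantizers that does no worse than the average. The resulting deterministic codes always meet the power constraints, and their limiting rates are at least $\frac{B-1}{B}(R_0,R_1,R_2)$. Letting $B\to\infty$ completes the proof. \hfill$\blacksquare$

\end{document}
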